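\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\defin}[1]{\textbf{#1}}
\newcommand{\val}[1]{[\![ #1 ]\!]}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\CX}{\mathscr{C}_{X}}
\newcommand{\PR}{\mathit{Pr}}
\renewcommand{\phi}{\varphi}

\title{From Canonical Models to Universal Type Spaces,\\ One Agent at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bjorndahl and Halpern showed that the \emph{canonical model} of probabilistic belief, whose worlds are maximal satisfiable sets of formulas, translates into a \emph{universal type space}, given finitely many agents and a state space whose $\sigma$-algebra is generated by the singletons. We give a short, self-contained proof. The type space is built first, from image measures, and a check on one agent's coordinate at a time shows that each of its points is its own description. Universality and the existence of the canonical model both follow. The proof needs no gluing of models, no measure extension theorem, and no inductive proof of a truth lemma.
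\end{abstract}

\section{Introduction}

Beliefs about beliefs can be represented by a \emph{probability frame}, in which every world gives each agent a probability measure on worlds, or by a \emph{type space} \cite{Harsanyi}, in which a world is a tuple consisting of a state of nature and a type for each agent. Each formalism has a largest structure: the canonical model in the first case, and the universal type space \cite{MZ} in the second. Bjorndahl and Halpern \cite{BH} use a logical language to split worlds into states and types. Their main theorem \cite[Theorem 9]{BH} says that this operation turns the canonical model into a universal type space, provided the events of the state space are generated by its singletons.

How much work does this theorem require? The route taken in \cite{BH} has several stages. Copies of a model are glued together to show that any state and any profile of types can be satisfied jointly. This allows each formula to be assigned a set of state-type tuples, and these sets are shown to generate the product $\sigma$-algebra. Beliefs are obtained from pre-measures by Carath\'eodory's theorem, once for the type space and once for the canonical model. Measurability rests on a lemma of Heifetz and Samet about spaces of measures, and each of the two structures has its own truth lemma. It then remains to verify that the candidate map is a type morphism and that it is the only one, a step omitted from the abridged proof in \cite{BH}.

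In this paper we reverse the order of the constructions, and most of these stages disappear. We begin with the product of the state space and the agents' sets of descriptions, without asking whether its points are satisfiable. Every model has a map $q$ into this product, under which a definable rectangle pulls back to a conjunction. A single $\pi$--$\lambda$ argument then supplies well-defined, measurable beliefs that make every such $q$ a morphism (Lemma \ref{lem:push}). The product is now a model itself, so it has its own map $q$, and this map is the identity (Lemma \ref{lem:id}). The reason is that an agent's description depends only on her own coordinate, and each coordinate \emph{separately} comes from some model. Since morphisms preserve descriptions, any morphism $f$ into the product satisfies $f = q \circ f = q$. Finally, the canonical model is this same product with its points renamed.

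Our main debt is to Heifetz and Samet \cite{HS}, who proved that every measurable state space has a universal type space. From them we take the use of realized descriptions as types and of image measures as beliefs, the invariance of descriptions under morphisms, and the reduction of uniqueness to the statement that the description map is the identity. Their method, in its original form and as developed by Meier \cite{Meier06} and by Moss and Viglizzo \cite{MV04,MV06}, has two inductions: one for invariance, and a second, the truth lemma, for the space being constructed. We need only the first. We also dispense with assigning a subset of that space to every formula in advance of interpreting formulas there, and our $\pi$--$\lambda$ argument replaces both the proof that beliefs are well defined and the separate generation lemma \cite[Lemma 4.5]{HS}. These savings do not come from the assumption on singletons: up to Proposition \ref{pro:uni} the state space is arbitrary, so the existence theorem of \cite{HS} is obtained along the way. Since we start from probability models, and not only from type spaces, the same argument also yields the link with the canonical model.

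Other ingredients have precedents as well. Moss and Viglizzo \cite{MV06} work with intersection-closed generating families, including rectangles, and Viglizzo \cite{Vig} replaces formulas by the final sequence of a functor. Lemma \ref{lem:id} adapts an argument familiar from coalgebra, where the realized theories of a suitable language form a final object; see Goldblatt \cite{Gol} and Kupke and Leal \cite{KL}. In that setting every point is by definition the theory of a point in some model. For a product of descriptions, this is exactly what the gluing lemma \cite[Lemma 3]{BH} is needed to prove, and arguing one coordinate at a time is what lets us avoid it. Canonical models based on satisfiability go back to Aumann \cite{Aumann}, and Meier \cite{Meier12} connected canonical models with universal type spaces for an infinitary language. Our contribution is the shorter proof; we claim no new existence result.

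Section \ref{sec:pre} fixes definitions. Section \ref{sec:tra} constructs the type space. Section \ref{sec:uni} shows that it is universal and that it is the translation of the canonical model, and Section \ref{sec:con} contains closing remarks.

\section{Preliminaries} \label{sec:pre}

The measurable subsets of a measurable space $Y$ are called \defin{events}, and products always carry the product $\sigma$-algebra. We write $\Delta(Y)$ for the set of probability measures on $Y$, with the $\sigma$-algebra generated by the sets $\{\mu : \mu(E) \geq \theta\}$ for events $E$ and $\theta \in [0,1]$. A map $z \mapsto \mu_z$ into $\Delta(Y)$ is therefore measurable exactly when $z \mapsto \mu_z(E)$ is measurable for every event $E$. The \defin{image} of $\mu$ under a measurable map $h$ is the measure $h_*\mu$ given by $h_*\mu(E) = \mu(h^{-1}(E))$.

The only result we quote is Dynkin's $\pi$--$\lambda$ theorem \cite[Theorems 3.2 and 3.3]{Bil}. Suppose that a family $\mathcal{R}$ is closed under binary intersections and generates the $\sigma$-algebra of $Y$. The theorem says that a family that contains $Y$ and all members of $\mathcal{R}$, and is closed under complements and countable disjoint unions, contains every event. In particular, probability measures that agree on $\mathcal{R}$ are equal.

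Let $I = \{1,\ldots,n\}$ be the set of agents. A \defin{type space} $\T = (X,(T_i)_{i\in I},(\beta_i)_{i\in I})$ consists of measurable spaces $X$ of \emph{states} and $T_i$ of \emph{$i$-types}, together with measurable maps
$$\beta_i : T_i \to \Delta(X\times T), \qquad \text{where } T = T_1\times\cdots\times T_n,$$
such that the marginal of $\beta_i(t_i)$ on $T_i$ gives probability $1$ to each event containing $t_i$. Equivalently, that marginal is the point mass at $t_i$.

A \defin{probability frame} $(\Omega,(\PR_i)_{i\in I})$ consists of a measurable space $\Omega$ of \emph{worlds} and measurable maps $\PR_i:\Omega\to\Delta(\Omega)$ such that $\PR_i(\omega)$ gives probability $1$ to each event containing $\{\omega' : \PR_i(\omega') = \PR_i(\omega)\}$. Equivalently, this set, which need not be measurable, has outer measure $1$. In both definitions, the last requirement is called \emph{introspection}.

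\section{Translations} \label{sec:tra}

We first record that a type space can be read as a frame.

\begin{proposition} \label{pro:frame}
If $\T$ is a type space, then $\Omega = X\times T$ with $\PR_i(x,t) = \beta_i(t_i)$ is a probability frame.
\end{proposition}

\begin{proof}
The map $\PR_i$ is a projection followed by $\beta_i$, so it is measurable. For introspection, let $\mu = \beta_i(t_i)$, and let $r:\Omega\to\Omega$ overwrite agent $i$'s type with $t_i$. If $R$ is a measurable rectangle whose $T_i$-side omits $t_i$, then $R$ is $\mu$-null and $r^{-1}(R)$ is empty. If that side contains $t_i$, then $r^{-1}(R)$ is obtained by enlarging it to $T_i$, which adds a $\mu$-null set. Thus $\mu$ and $r_*\mu$ agree on rectangles and are equal. If an event $E$ contains all worlds where agent $i$'s belief is $\mu$, then $r^{-1}(E)=\Omega$, so $\mu(E)=1$.
\end{proof}

\subsection{Language} \label{sec:lan}

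Fix a nonempty measurable space $X$ and a nonempty family $\Phi$ of events that generates its $\sigma$-algebra.\footnote{If $X$ is empty, then all type spaces over $X$ are empty, as is the canonical model, and Theorem \ref{thm:main} is trivial.} We use the members of $\Phi$ as primitive propositions. The language $\Lang$, written $\Lang_B^{[0,1]}(\Phi)$ in \cite{BH}, has the grammar
$$\phi ::= p \mid \lnot\phi \mid \phi\land\psi \mid B_i^\theta\phi \qquad (p\in\Phi,\ i\in I,\ \theta\in[0,1]).$$
A \defin{probability model} $\M$ is a frame with an event $\pi(p)\subseteq\Omega$ for each $p\in\Phi$. Each formula then denotes an event $\val{\phi}_\M$: we put $\val{p}_\M=\pi(p)$, read $\lnot$ and $\land$ as complement and intersection, and put
$$\val{B_i^\theta\phi}_\M = \{\omega : \PR_i(\omega)(\val{\phi}_\M)\geq\theta\}.$$

The \defin{description} of a world is $D(\omega)=\{\phi : \omega\in\val{\phi}_\M\}$; the sets that arise in this way are exactly the maximal satisfiable sets of formulas. Let $\Lang_0$ be the set of Boolean combinations of primitive propositions and, for $i \in I$, let $\Lang_i$ be the set of Boolean combinations of formulas $B_i^\theta\phi$. For $0\le j\le n$, the \defin{$j$-description} of $\omega$ is $d_j(\omega)=D(\omega)\cap\Lang_j$. Within a given model, and for $i\in I$, the set $d_i(\omega)$ depends only on $\PR_i(\omega)$.

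A \defin{model over $X$} is a probability model together with a \emph{state map} $s:\Omega\to X$ such that $\pi(p)=s^{-1}(p)$ for all $p\in\Phi$. By Proposition \ref{pro:frame}, a type space $\T$ with state space $X$ yields such a model $\M_\T$, with $s(x,t)=x$. A \defin{morphism} $h:\M\to\M'$ of models over $X$ is a measurable map of worlds such that, for all $\omega$ and $i$,
$$s'(h(\omega))=s(\omega) \qquad\text{and}\qquad \PR_i'(h(\omega))=h_*\PR_i(\omega).$$

\begin{lemma} \label{lem:inv}
If $h:\M\to\M'$ is a morphism, then $D(h(\omega))=D(\omega)$ for all $\omega$.
\end{lemma}

\begin{proof}
We show that $h^{-1}(\val{\phi}_{\M'})=\val{\phi}_\M$ by induction on $\phi$. For primitive propositions this follows from $s'\circ h=s$, and preimages respect Boolean operations. If it holds for $\phi$, then $\PR_i'(h(\omega))(\val{\phi}_{\M'})=\PR_i(\omega)(\val{\phi}_\M)$, so it holds for $B_i^\theta\phi$.
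\end{proof}

\subsection{Factoring all models at once} \label{sec:fac}

For $i\in I$, let $T_i^*$ be the set of those subsets of $\Lang_i$ that have the form $d_i(\omega)$ for some world $\omega$ of some model over $X$. Its $\sigma$-algebra is generated by the sets
$$E_i(\phi)=\{t_i\in T_i^* : \phi\in t_i\} \qquad (\phi\in\Lang_i).$$
For $\phi\in\Lang_0$, let $E_0(\phi)$ be the event in $X$ obtained by evaluating $\phi$ as a Boolean combination of members of $\Phi$. Every model over $X$ has a \defin{factor map}
$$q:\Omega\to X\times T^*,\qquad q(\omega)=(s(\omega),d_1(\omega),\ldots,d_n(\omega)).$$
As with $D$ and $d_j$, we use the same letter for all models.

A \defin{box} is a set $E_0(\phi_0)\times\cdots\times E_n(\phi_n)$ with $\phi_j\in\Lang_j$ for each $j$. The possible $j$th sides form an algebra that generates the events of the $j$th factor. Hence the boxes include $X\times T^*$, are closed under intersection, and generate the product $\sigma$-algebra. In every model $\M$ over $X$, the definitions give
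\begin{equation} \label{eq:box}
q^{-1}\bigl(E_0(\phi_0)\times\cdots\times E_n(\phi_n)\bigr)=\val{\phi_0\land\cdots\land\phi_n}_\M .
\end{equation}
In particular $q$ is measurable, so we can use it to transport beliefs.

\begin{lemma} \label{lem:push}
There is a type space $\T^*=(X,(T_i^*)_{i\in I},(\beta_i^*)_{i\in I})$ such that the factor map of every model over $X$ is a morphism into $\M^*=\M_{\T^*}$.
\end{lemma}

\begin{proof}
Fix $i \in I$. Call an event $E\subseteq X\times T^*$ \emph{good} if there is a measurable function $g_E:T_i^*\to[0,1]$ such that
\begin{equation} \label{eq:good}
g_E(d_i(\omega))=\PR_i(\omega)(q^{-1}(E))
\end{equation}
at every world of every model over $X$. Every point of $T_i^*$ has the form $d_i(\omega)$, so a function satisfying (\ref{eq:good}) is unique and automatically takes values in $[0,1]$.

Suppose that $E$ is a box, let $\psi$ be the conjunction in (\ref{eq:box}), and put $g_E(t_i)=\sup\{\theta : B_i^\theta\psi\in t_i\}$. When $t_i=d_i(\omega)$, this is the supremum of the interval $[0,\PR_i(\omega)(\val{\psi}_\M)]$. So (\ref{eq:good}) holds, and $\{t_i : g_E(t_i)\geq\theta\}$ is the event $E_i(B_i^\theta\psi)$ for each $\theta \in [0,1]$. Thus boxes are good. The complement of a good event $E$ is good, as witnessed by $1-g_E$, and a union of disjoint good events $F_1,F_2,\ldots$ is good, as witnessed by $\sum_k g_{F_k}$. By the $\pi$--$\lambda$ theorem, all events are good.

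Define $\beta_i^*(t_i)(E)=g_E(t_i)$. Then (\ref{eq:good}) reads
$$\beta_i^*(d_i(\omega))=q_*\PR_i(\omega).$$
This shows that each $\beta_i^*(t_i)$ is a probability measure, and it is the condition on beliefs that makes $q$ a morphism; the condition on states holds by the definition of $q$. The map $\beta_i^*$ is measurable because each $g_E$ is. For introspection, let $U\subseteq T_i^*$ be an event containing $t_i=d_i(\omega)$. The marginal of $\beta_i^*(t_i)$ gives $U$ probability $\PR_i(\omega)(d_i^{-1}(U))$. This equals $1$, because the event $d_i^{-1}(U)$ contains every $\omega'$ with $\PR_i(\omega')=\PR_i(\omega)$.
\end{proof}

We have not yet shown that the coordinates of a point of $X\times T^*$ can be realized at a common world. But $\M^*$ is itself a model over $X$, and there the point realizes its own coordinates.

\begin{lemma} \label{lem:id}
The factor map of $\M^*$ is the identity.
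\end{lemma}

\begin{proof}
Let $(x,t)\in X\times T^*$. Its state is $x$ by definition. Given $i \in I$, choose a world $\omega$, in any model over $X$, with $d_i(\omega)=t_i$. Agent $i$ has the same type at the worlds $(x,t)$ and $q(\omega)$ of $\M^*$, hence the same belief and the same $i$-description. Since $q$ is a morphism, Lemma \ref{lem:inv} gives
\[ d_i(x,t)=d_i(q(\omega))=d_i(\omega)=t_i. \qedhere \]
\end{proof}

\section{Universal Type Spaces and Canonical Models} \label{sec:uni}

\subsection{Universal type spaces}

Let $\T$ and $\T'$ be type spaces with state space $X$. A \defin{type morphism} from $\T$ to $\T'$ is a profile of maps $f_i:T_i\to T_i'$ such that $f=(\mathrm{id}_X,f_1,\ldots,f_n)$ is measurable and $\beta_i'(f_i(t_i))=f_*\beta_i(t_i)$ for all $i$ and $t_i$. Every type $t_i$ is a coordinate of some world, since $X\times T$ carries the probability measure $\beta_i(t_i)$ and so is nonempty. Thus $f$ determines the profile, and the definition says precisely that $f$ is a morphism from $\M_\T$ to $\M_{\T'}$. A type space with state space $X$ is \defin{universal for $X$} if it receives exactly one type morphism from each type space with that state space.

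\begin{proposition} \label{pro:uni}
$\T^*$ is universal for $X$.
\end{proposition}

\begin{proof}
Let $\T$ be a type space with state space $X$. In $\M_\T$, the set $d_i(x,t)$ depends only on $t_i$; call it $f_i(t_i)$. Each $f_i$ is measurable, being obtained from $d_i$ by fixing the other coordinates. The factor map of $\M_\T$ is $(\mathrm{id}_X,f_1,\ldots,f_n)$, so Lemma \ref{lem:push} shows that this profile is a type morphism. If $h:\M_\T\to\M^*$ is any morphism, then Lemmas \ref{lem:id} and \ref{lem:inv} give
$$h(\omega)=q(h(\omega))=q(\omega)$$
for every $\omega$, which proves uniqueness.
\end{proof}

It remains to recognize $\T^*$ as the space defined in \cite{BH}.

\subsection{Canonical models} \label{sec:can}

From now on, assume that the singletons generate the $\sigma$-algebra of $X$, and take $\Phi$ to be the set of singletons. Writing $x$ for $\{x\}$, we have $\Lang=\Lang_B^{[0,1]}(X)$. A probability model admits a state map, necessarily unique, exactly when the sets $\pi(x)$ partition its worlds. The models over $X$ therefore form the class $\CX$ of \cite{BH}.\footnote{We allow empty cells. Forbidding them would not change the canonical model: all cells of $\M^*$ are nonempty, and Proposition \ref{pro:can} shows that $\M^*$ alone realizes every description realized in $\CX$.}

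The \defin{canonical model} $\bar\M$, called in \cite{BH} the \emph{universal probability model for $\CX$ over $\Lang$}, is specified as follows. Its set of worlds $\bar\Omega$ consists of the descriptions of worlds of models in $\CX$. Its $\sigma$-algebra is generated by the sets $\hat\phi=\{\bar\omega \in \bar\Omega : \phi\in\bar\omega\}$, its interpretation is $\bar\pi(p)=\hat p$, and its beliefs are the probability measures satisfying
\begin{equation} \label{eq:can}
\overline{\PR}_i(\bar\omega)(\hat\phi)=\sup\{\theta : B_i^\theta\phi\in\bar\omega\} \qquad (\phi\in\Lang).
\end{equation}
The sets $\hat\phi$ are closed under intersection, so for each $i$ and $\bar\omega$ there is at most one such measure. Existence is part of the next statement.

\begin{proposition} \label{pro:can}
$\bar\M$ is a well-defined model in $\CX$, the description map of $\M^*$ is an isomorphism onto $\bar\M$, and each world of $\bar\M$ is its own description.
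\end{proposition}

\begin{proof}
The map $D:X\times T^*\to\bar\Omega$ is onto, since $D(\omega)=D(q(\omega))$ for every world $\omega$ of a model in $\CX$. It is one-to-one, since $x$ is the only primitive proposition in $D(x,t)$, and $t_i=D(x,t)\cap\Lang_i$ by Lemma \ref{lem:id}. This bijection matches $\val{\phi}_{\M^*}$ with $\hat\phi$. By (\ref{eq:box}) and Lemma \ref{lem:id}, the events $\val{\phi}_{\M^*}$ include all boxes, so they generate the product $\sigma$-algebra. Hence $D$ and its inverse are measurable.

Now copy the structure of $\M^*$ along $D$. This gives a model in $\CX$ in which $p$ denotes $\hat p$ and in which, at the world $D(x,t)$, agent $i$ gives $\hat\phi$ probability
$$\beta_i^*(t_i)(\val{\phi}_{\M^*})=\sup\{\theta : B_i^\theta\phi\in D(x,t)\}.$$
This is (\ref{eq:can}), so the copy is $\bar\M$. The last assertion is Lemma \ref{lem:inv} applied to the isomorphism $D$.
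\end{proof}

\subsection{Translation} \label{sec:trs}

The \defin{translation} $\T_\M$ of a model $\M$ is specified in \cite{BH} as follows. Its states are the $0$-descriptions of worlds of $\M$, and its $i$-types are their $i$-descriptions. Each of these spaces has the $\sigma$-algebra generated by the sets $\{u : \phi\in u\}$, $\phi \in \Lang$. A state-type tuple belongs to $[\phi]$ if $\phi$ lies in the unique description that includes all the coordinates of the tuple. Lastly, $\beta_i(t_i)$ is the unique probability measure $\mu$ on the space of tuples such that
\begin{equation} \label{eq:trans}
\mu([\phi])\geq\theta \iff B_i^\theta\phi\in t_i \qquad (\phi\in\Lang,\ \theta\in[0,1]).
\end{equation}
We do not assume the existence and uniqueness claims in this specification; for $\bar\M$ they are verified in the proof below.

\begin{theorem}[{\cite[Theorem 9]{BH}}] \label{thm:main}
Suppose that the $\sigma$-algebra of $X$ is generated by the singletons, and let $\bar\M$ be the canonical model for $\CX$ over $\Lang_B^{[0,1]}(X)$. Then $\T_{\bar\M}$ is a well-defined type space. Identifying each of its states with the one element of $X$ that it contains is an isomorphism of measurable spaces, and under this identification $\T_{\bar\M}$ is universal for $X$.
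\end{theorem}

\begin{proof}
By Proposition \ref{pro:uni}, it suffices to show that the specification of $\T_{\bar\M}$ yields $\T^*$. By Proposition \ref{pro:can}, the descriptions realized in $\bar\M$ are exactly those realized in $\CX$, so the measurable space of $i$-types is $T_i^*$. A world with state $x$ has $0$-description $\{\phi\in\Lang_0 : x\in E_0(\phi)\}$, whose only primitive proposition is $x$, and every $x$ is the state of a one-world model. The stated identification is therefore a bijection. For $\phi \in \Lang_0$ it matches $\{u : \phi\in u\}$ with $E_0(\phi)$, so it also matches the $\sigma$-algebras.

By Lemma \ref{lem:id}, the description of $(x,t)$ in $\M^*$ includes each $t_i$ and the $0$-description identified with $x$. No other description does so, because these sets fix the truth value of every formula in $\Lang_0\cup\cdots\cup\Lang_n$, and every formula is a Boolean combination of those. Thus $[\phi]=\val{\phi}_{\M^*}$. For $\mu=\beta_i^*(t_i)$, both sides of (\ref{eq:trans}) now say that $B_i^\theta\phi$ is true at the worlds of $\M^*$ where agent $i$ has type $t_i$. No other probability measure satisfies (\ref{eq:trans}), since that condition fixes the probability of every $[\phi]$, and hence of every box.
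\end{proof}

Sections \ref{sec:can} and \ref{sec:trs} use the singletons only to ensure that a state is determined by the primitive propositions true at it. The theorem therefore holds for any nonempty generating family $\Phi$ that separates the points of $X$, if $\CX$ is read as the class of models over $X$ and each $0$-description is identified with the state it determines. This gives a precise form to an extension indicated in a footnote of \cite{BH}.

\section{Conclusion} \label{sec:con}

The theorem of Bjorndahl and Halpern rests on two facts: morphisms preserve descriptions, and the image of an agent's belief under the factor map is a measurable function of her description. Applied to one agent at a time, these facts show that each point of $X \times T^*$ describes itself. The joint satisfiability of its states and types, the countable additivity of the canonical beliefs, and the truth lemma for the canonical model are then consequences of the construction, and none has to be established beforehand.

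\end{document}
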